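# A SHORT LAGRANGIAN PROOF OF THE FAST ADMM CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein, O'Donoghue, Setzer and Baraniuk showed that their Fast ADMM has an $O(1/k^2)$ dual convergence rate when both objective terms are strongly convex, the second is quadratic, the stepsize obeys a cubic restriction, and the starting point is compatible. This paper proves their theorem directly from the Lagrangian, with no use of conjugate functions or of smoothness of the dual. The hypotheses force the dual residual to be small relative to the primal residual, and one telescoping identity does the rest. The denominator $(k+2)^2$ in the original statement is false at $k=1$. We obtain $(k+1)^2$ for all $k$, and $(k+2)^2$ for $k\ge 13$. Under a different stepsize restriction, the same argument gives an $O(1/k^2)$ rate for any two strongly convex terms and any starting point.

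**Contents.** 1. Introduction. 2. Earlier Accelerated Methods. 3. Fast ADMM with a Quadratic Term. 4. Fast ADMM without a Quadratic Term. Appendix A. The Constant and the Starting Point.

## 1. Introduction

We study the linearly constrained program

$$\begin{array}{ll}\text{minimize} & H(u)+G(v)\\ \text{subject to} & Au+Bv=b,\end{array}\tag{1}$$

in which $H$ and $G$ are proper closed convex functions on Euclidean spaces, and $A$ and $B$ are matrices. The Alternating Direction Method of Multipliers (ADMM) treats the two terms in turn. The Fast ADMM of Goldstein, O'Donoghue, Setzer and Baraniuk [1] follows each sweep with a Nesterov extrapolation.

The main result of [1], its Theorem 2, is an $O(1/k^2)$ bound on the dual error. It assumes that $H$ and $G$ are strongly convex, that $G$ is quadratic, and that the stepsize is restricted. The proof passes to the conjugates of $H$ and $G$ and rests on five lemmas.

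Our proof stays with the Lagrangian. Each primal iterate defines an affine function of the multiplier that lies above the dual objective. Completing a square shows that this function is nearly exact at the new multiplier. Because the function is affine, the effect of the extrapolation is then described by an identity, which telescopes.

The statement in [1] needs two repairs. It leaves implicit a compatibility condition on the starting point, which its proof uses. Its last step also shifts an index by one, producing $(k+2)^2$ where the argument gives $(k+1)^2$. Appendix A shows that the printed statement is false without either repair. Theorem 1 below is the full inequality that the argument of [1] reaches before that last step, under the same hypotheses and with the same constant.

### 1.1. Structure of this Paper

The rest of this section describes the method and its residuals, and Section 2 reviews earlier work. Section 3 contains the new proof, a bound on the residuals, and a comparison with the original proof. Section 4, which is not needed for the main theorem, treats non-quadratic $G$.

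### 1.2. Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. Thus $\|A\|^2$ is the spectral radius $\rho(A^TA)$ used in [1]. The following holds throughout.

**Assumption 1.** *The functions $H$ and $G$ are strongly convex, with respective moduli $\sigma_H>0$ and $\sigma_G>0$.*

This means that $H-\frac{\sigma_H}{2}\|\cdot\|^2$ is convex, so that

$$H(u)\ge H(x)+\langle p,u-x\rangle+\frac{\sigma_H}{2}\|u-x\|^2\qquad\text{whenever }p\in\partial H(x),\tag{2}$$

and likewise for $G$. The Lagrangian and the dual objective are

$$L(u,v,\lambda)=H(u)+G(v)+\langle\lambda,b-Au-Bv\rangle,\qquad D(\lambda)=\min_{u,v}L(u,v,\lambda).$$

By Assumption 1, $D$ is finite everywhere. As in [1], we suppose that it has a maximizer $\lambda^\star$.

### 1.3. The Fast ADMM

Algorithm 1 is Algorithm 7 of [1] without restart.

**Algorithm 1** Fast ADMM

> **Require:** $\hat v_1=v_0$, $\ \hat\lambda_1=\lambda_0$, $\ \tau>0$, $\ \alpha_1=1$
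>
> **for** $k=1,2,3,\dots$ **do**
>
> 1. $u_k=\operatorname{argmin}_u\ H(u)-\langle\hat\lambda_k,Au\rangle+\frac\tau2\|b-Au-B\hat v_k\|^2$
> 2. $v_k=\operatorname{argmin}_v\ G(v)-\langle\hat\lambda_k,Bv\rangle+\frac\tau2\|b-Au_k-Bv\|^2$
> 3. $\lambda_k=\hat\lambda_k+\tau(b-Au_k-Bv_k)$
> 4. $\alpha_{k+1}=\frac12\big(1+\sqrt{1+4\alpha_k^2}\big)$
> 5. $(\hat v_{k+1},\hat\lambda_{k+1})=(v_k,\lambda_k)+\frac{\alpha_k-1}{\alpha_{k+1}}\,(v_k-v_{k-1},\ \lambda_k-\lambda_{k-1})$
>
> **end for**

Put $\alpha_0=0$. For $k\ge1$, Step 4 gives

$$\alpha_k^2-\alpha_{k-1}^2=\alpha_k,\qquad \alpha_{k+1}>\alpha_k+\tfrac12 .\tag{3}$$

In particular, $\alpha_1+\dots+\alpha_k=\alpha_k^2$ and $\alpha_k\ge(k+1)/2$.

### 1.4. Optimality Conditions and Residuals

The primal and dual residuals are

$$r_k=b-Au_k-Bv_k,\qquad d_k=\tau A^TB(v_k-\hat v_k).$$

Since $\lambda_k=\hat\lambda_k+\tau r_k$, the optimality conditions of Steps 1 and 2 read

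$$A^T\lambda_k+d_k\in\partial H(u_k),\qquad B^T\lambda_k\in\partial G(v_k).\tag{4}$$

To each iterate we attach the function

$$\ell_k(\lambda)=L(u_k,v_k,\lambda).$$

It is affine with gradient $r_k$, and $\ell_k\ge D$ by the definition of $D$.

## 2. Earlier Accelerated Methods

The extrapolation in Algorithm 1 is due to Nesterov [2]. Güler [3] carried it over to the proximal point method, and Beck and Teboulle [4] to forward-backward splitting (FISTA). The analysis in [1] follows [4]. A compact recent account of the FISTA induction is given by Bauschke and Moursi [5, Appendix A].

Summing affine models of the objective is an established way to analyze acceleration. It underlies Nesterov's estimate sequences and the inexact proximal framework of Monteiro and Svaiter [6]. The use of an approximate minimizer of the Lagrangian as an inexact oracle for the dual appears in Devolder, Glineur and Nesterov [7]. We borrow both ideas, but invoke none of these papers' results.

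Other accelerated splitting schemes have also been analyzed. Patrinos, Stella and Bemporad [8] treat a relaxed Douglas–Rachford method with one quadratic term by means of an envelope function. Kadkhodaie, Christakopoulou, Sanjabi and Banerjee [9] remove the quadratic hypothesis by recomputing $v$ after the multiplier is extrapolated. Both papers concern iterations that differ from Algorithm 1.

## 3. Fast ADMM with a Quadratic Term

### 3.1. A Preliminary Result

The dual residual controls how far $\ell_k$ lies above $D$ at $\lambda_k$.

**Lemma 1.** *For every $k\ge1$,*

$$D(\lambda_k)\ge\ell_k(\lambda_k)-\frac{\|d_k\|^2}{2\sigma_H}.$$

*Proof.* By (4), the pair $(d_k,0)$ is a subgradient of $L(\cdot,\cdot,\lambda_k)$ at $(u_k,v_k)$. Hence (2) gives, for all $u$ and $v$,

$$L(u,v,\lambda_k)\ge\ell_k(\lambda_k)+\langle d_k,u-u_k\rangle+\frac{\sigma_H}2\|u-u_k\|^2\ge\ell_k(\lambda_k)-\frac{\|d_k\|^2}{2\sigma_H}.\qquad\square$$

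### 3.2. Convergence of the Dual Objective

**Theorem 1.** *Let Assumption 1 hold and let $G$ be quadratic. Suppose that*

$$\tau^3\|A\|^2\|B\|^4\le\sigma_H\sigma_G^2\qquad\text{and}\qquad\nabla G(\hat v_1)=B^T\hat\lambda_1 .$$

*Then, for every $k\ge1$, Algorithm 1 satisfies*

$$D(\lambda^\star)-D(\lambda_k)\le\frac{\|\hat\lambda_1-\lambda^\star\|^2}{2\tau\alpha_k^2}\le\frac{2\|\hat\lambda_1-\lambda^\star\|^2}{\tau(k+1)^2}.$$

*For $k\ge13$, the factor $(k+1)^2$ may be replaced by $(k+2)^2$.*

*Proof.* The equation $\nabla G(v)=B^T\lambda$ is affine in $(v,\lambda)$. It holds at the starting point, and at every $(v_k,\lambda_k)$ by (4), so it holds at every extrapolated pair $(\hat v_k,\hat\lambda_k)$. Therefore

$$\sigma_G\|v_k-\hat v_k\|\le\|\nabla G(v_k)-\nabla G(\hat v_k)\|=\tau\|B^Tr_k\|,$$

and the stepsize restriction yields

$$\|d_k\|^2\le\frac{\tau^4\|A\|^2\|B\|^4}{\sigma_G^2}\,\|r_k\|^2\le\sigma_H\tau\|r_k\|^2.\tag{5}$$

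Since $\ell_k(\lambda_k)=\ell_k(\hat\lambda_k)+\tau\|r_k\|^2$, Lemma 1 becomes

$$D(\lambda_k)\ge\ell_k(\hat\lambda_k)+\frac\tau2\|r_k\|^2.\tag{6}$$

Now let $z_k=\alpha_k\hat\lambda_k-(\alpha_k-1)\lambda_{k-1}$. Then $z_1=\hat\lambda_1$, and Steps 5 and 3 give

$$z_{k+1}=\alpha_k\lambda_k-(\alpha_k-1)\lambda_{k-1}=z_k+\tau\alpha_kr_k.$$

Because $\ell_k$ is affine with gradient $r_k$, and $\alpha_{k-1}^2=\alpha_k(\alpha_k-1)$, we have the identity

$$\begin{aligned}
\alpha_k^2\Big(\ell_k(\hat\lambda_k)+\frac\tau2\|r_k\|^2\Big)-\alpha_{k-1}^2\,\ell_k(\lambda_{k-1})
&=\alpha_k\ell_k(z_k)+\frac\tau2\alpha_k^2\|r_k\|^2\\
&=\alpha_k\ell_k(\lambda^\star)+\frac{\|z_{k+1}-\lambda^\star\|^2-\|z_k-\lambda^\star\|^2}{2\tau}.
\end{aligned}\tag{7}$$

By (6) and $\ell_k\ge D$, the left side is at most $\alpha_k^2D(\lambda_k)-\alpha_{k-1}^2D(\lambda_{k-1})$. On the right, $\ell_k(\lambda^\star)\ge D(\lambda^\star)$. Summing over $k=1,\dots,n$ gives

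$$2\tau\alpha_n^2\big(D(\lambda^\star)-D(\lambda_n)\big)+\|z_{n+1}-\lambda^\star\|^2\le\|\hat\lambda_1-\lambda^\star\|^2.\tag{8}$$

Finally, $\alpha_n\ge(n+1)/2$ for all $n\ge 1$. Since $\alpha_{13}=7.5003\ldots$, (3) gives $\alpha_n>(n+2)/2$ for $n\ge13$. $\square$

The condition on the starting point is the compatibility condition required by [1, Lemma 2]. That lemma only asks that $B\hat v_1=Bv$, where $v$ solves $\nabla G(v)=B^T\hat\lambda_1$. The two forms are interchangeable, because the iterates depend on $\hat v_1$ only through $B\hat v_1$. By (4), one preliminary ADMM step always produces a compatible pair.

### 3.3. Convergence of the Residuals

The term $\|z_{n+1}-\lambda^\star\|^2$ in (8) gives the residual rates of [1, Lemma 6], without the assumption made there that $B$ has full row rank.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$\|r_k\|^2\le\frac{16\|\hat\lambda_1-\lambda^\star\|^2}{\tau^2(k+1)^2},\qquad\|d_k\|^2\le\frac{16\sigma_H\|\hat\lambda_1-\lambda^\star\|^2}{\tau(k+1)^2}.$$

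*Proof.* By (8), every $z_k$ lies within $\|\hat\lambda_1-\lambda^\star\|$ of $\lambda^\star$. Hence $\tau\alpha_k\|r_k\|=\|z_{k+1}-z_k\|\le2\|\hat\lambda_1-\lambda^\star\|$. The second bound follows from (5). $\square$

### 3.4. Comparison to Other Proofs

The proof in [1] introduces the conjugates $H^*$ and $G^*$, two Lipschitz operators built from their gradients, and an intermediate multiplier $\lambda^{1/2}$. Its Lemma 1 expresses the iterates through these operators. Its Lemma 2 expands the two conjugates about different points and applies the quadratic upper bound for smooth functions. Lemma 8 propagates compatibility, Lemmas 4 and 5 carry out the FISTA induction, and the first iteration is treated separately.

The induction can be shortened as in [5]. That argument takes an inequality like [1, Lemma 2] as its input, so it leaves all of the conjugate analysis in place.

In the present proof that analysis is absent. The conjugates, the operators and the intermediate multiplier are never introduced, and we use neither smoothness nor concavity of $D$. The upper bound $D\le\ell_k$ holds by definition. The lower bound is Lemma 1, the usual estimate of suboptimality by the squared norm of a subgradient. The remaining step is the identity (7), which needs no separate base case.

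Two ingredients are shared with [1]. The observation that extrapolation preserves an affine relation is its Lemma 8, and $z_{k+1}-\lambda^\star$ is its sequence $s_k$, which comes from [4]. In the language of [6], inequality (6) says that one ADMM sweep is a proximal step on the dual with admissible relative error.

## 4. Fast ADMM without a Quadratic Term

The quadratic hypothesis entered only through (5). The dual residuals can instead be absorbed by the slack in $\ell_k(\lambda_{k-1})\ge D(\lambda_{k-1})$. In contrast to [9], this requires no change to the algorithm.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $6\tau^2\|A\|^2\|B\|^2\le\sigma_H\sigma_G$. Then, for any starting point and every $k\ge1$, Algorithm 1 satisfies*

$$D(\lambda^\star)-D(\lambda_k)\le\frac{1}{2\alpha_k^2}\left(\frac{\|\hat\lambda_1-\lambda^\star\|^2}{\tau}+\frac{\|d_1\|^2}{\sigma_H}\right).\tag{9}$$

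*Proof.* Write $\Delta_k=v_k-v_{k-1}$. For $k\ge2$, (4) shows that $v_{k-1}$ minimizes $G(v)-\langle\lambda_{k-1},Bv\rangle$. Since $L$ is separable in $u$ and $v$, strong convexity of $G$ gives

$$\ell_k(\lambda_{k-1})\ge D(\lambda_{k-1})+\frac{\sigma_G}2\|\Delta_k\|^2.$$

By Lemma 1, inequality (6) holds for all $k\ge1$ once $\|d_k\|^2/(2\sigma_H)$ is subtracted from its right side. Identity (7) uses no hypothesis on $G$. Inserting these two bounds in it and summing, we find

$$\alpha_n^2\big(D(\lambda^\star)-D(\lambda_n)\big)\le\frac{\|\hat\lambda_1-\lambda^\star\|^2}{2\tau}+\frac1{2\sigma_H}\sum_{k=1}^n\alpha_k^2\|d_k\|^2-\frac{\sigma_G}2\sum_{k=2}^n\alpha_{k-1}^2\|\Delta_k\|^2.\tag{10}$$

For $k\ge2$, Step 5 gives $\alpha_k(v_k-\hat v_k)=\alpha_k\Delta_k-(\alpha_{k-1}-1)\Delta_{k-1}$, and the last term vanishes when $k=2$. Also, $\alpha_k^2+(\alpha_k-1)^2=2\alpha_{k-1}^2+1\le3\alpha_{k-1}^2$ for $k\ge2$. Consequently

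$$\sum_{k=2}^n\alpha_k^2\|v_k-\hat v_k\|^2\le2\sum_{k=2}^n\big(\alpha_k^2+(\alpha_k-1)^2\big)\|\Delta_k\|^2\le6\sum_{k=2}^n\alpha_{k-1}^2\|\Delta_k\|^2.$$

The stepsize restriction gives $\|d_k\|^2\le\frac16\sigma_H\sigma_G\|v_k-\hat v_k\|^2$. The last sum in (10) therefore absorbs all terms of the first sum with $k\ge2$, leaving (9). $\square$

Neither stepsize restriction implies the other in general, so Theorem 2 does not replace Theorem 1.

The bound (9) also holds for quadratic $G$ with the stepsize of Theorem 1 and an arbitrary starting point. Indeed, $\alpha_1=1$ gives $(\hat v_2,\hat\lambda_2)=(v_1,\lambda_1)$, so (5) and (6) remain true for $k\ge2$. At $k=1$, inequality (6) loses at most $\|d_1\|^2/(2\sigma_H)$.

## Appendix A. The Constant and the Starting Point

Theorem 2 of [1] is printed with the bound $2\|\hat\lambda_1-\lambda^\star\|^2/(\tau(k+2)^2)$. Its proof first reaches the bound $\|\hat\lambda_1-\lambda^\star\|^2/(2\tau\alpha_k^2)$ of Theorem 1. It then uses $\alpha_k>1+k/2$, which holds only for $k\ge13$.

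Consider the scalar problem with $A=B=\tau=1$, $b=0$, and

$$H(u)=\frac{u^2}{2s^2},\qquad G(v)=\frac{sv^2}{2},\qquad s>0.$$

The stepsize restriction of Theorem 1 holds with equality. Here $D(\lambda)=-\frac12(s^2+s^{-1})\lambda^2$ and $\lambda^\star=0$.

**The constant.** The compatible starting point $\hat\lambda_1=1$, $\hat v_1=1/s$ produces

$$u_1=\frac{s(s-1)}{s^2+1},\qquad v_1=\frac1{s^2+1},\qquad\lambda_1=\frac{s}{s^2+1},$$

and hence

$$D(\lambda^\star)-D(\lambda_1)=\frac{s^4+s}{2(s^2+1)^2}.$$

For $s=2$ this equals $9/25$, which exceeds the printed bound $2/9$. As $s\to\infty$ it tends to $1/2$, so Theorem 1 is sharp at $k=1$.

The printed bound is thus false at $k=1$ and true for $k\ge13$. We do not claim it for $2\le k\le12$. If the iterations are instead numbered from $0$, as the initialization in [1] suggests, then Theorem 1 has the denominator $(k+2)^2$ for every $k\ge0$, with the starting multiplier $\hat\lambda_0$ in the numerator.

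**The starting point.** Take $s=1$ and the incompatible pair $\hat\lambda_1=0=\lambda^\star$, $\hat v_1=1$. Then $u_1=-1/2$ and $v_1=\lambda_1=1/4$, so the dual error is $1/16$ although $\|\hat\lambda_1-\lambda^\star\|=0$. The compatibility condition therefore cannot be dropped without adding a term such as the one in (9).

## References

[1] T. Goldstein, B. O'Donoghue, S. Setzer, and R. Baraniuk, "Fast alternating direction optimization methods," *SIAM J. Imaging Sci.*, vol. 7, pp. 1588–1623, 2014. Numbering follows the manuscript version, UCLA CAM Report 12-35.

[2] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, pp. 372–376, 1983.

[3] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, pp. 649–664, 1992.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

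[5] H. H. Bauschke and W. M. Moursi, "Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone," arXiv:2601.15398, 2026.

[6] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, pp. 1092–1125, 2013.

[7] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, pp. 37–75, 2014.

[8] P. Patrinos, L. Stella, and A. Bemporad, "Douglas-Rachford splitting: Complexity estimates and accelerated variants," arXiv:1407.6723, 2014.

[9] M. Kadkhodaie, K. Christakopoulou, M. Sanjabi, and A. Banerjee, "Accelerated alternating direction method of multipliers," in *Proc. 21st ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2015.
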